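# How Far Can Proper Ordinal Interval Revision Be Iterated? The Darwiche–Pearl Postulates over Longer Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Booth and Chandler's proper ordinal interval (POI) operators strengthen the Darwiche–Pearl logic of iterated revision without reducing belief states to orderings of worlds. Their theory stops at two revisions. We determine how much of it survives when the first two Darwiche–Pearl postulates are required to hold for up to $d$ later inputs, rather than one. Over a fixed linear order of $n\ge 8$ worlds, the number of possible two-step POI dispositions is $\Theta((3+2\sqrt2)^n n^{-3/2})$ for $d=1$ and $\Theta(2^n)$ for $d=2$. It is exactly $2n-2$ for $d=3$, and exactly $8$ for every $d\ge4$. The last figure comes from a structure theorem that covers all total preorders on such a finite set. For $d\geq 4$, every POI state revises either lexicographically or in the restrained manner, apart from at most two least plausible worlds, and the same alternative holds after all further revisions. The bounds of four inputs and two worlds are both optimal. By contrast, either postulate on its own can be extended to all lengths without excluding any POI assignment.

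## 1 Introduction

The best-known completions of the postulates of Darwiche & Pearl (1997) are natural revision (Boutilier 1996), lexicographic revision (Nayak, Pagnucco & Peppas 2003) and restrained revision (Booth & Meyer 2006). All three are *reductionist*: the prior plausibility ordering and the input fix the posterior ordering.

Booth & Chandler (2018; journal version 2020) found a strengthening that avoids reductionism. Their POI operators attach an interval to each world, and the overlaps between intervals record how easily one world can overtake another. Lexicographic and restrained revision are the two extreme cases, with exponentially many others between them. Booth & Chandler end by observing that their account determines the posterior ordering but leaves the posterior intervals open. It therefore says little about a third revision.

There is an obvious way to try to say more. The first two Darwiche–Pearl postulates make an input irrelevant when the next input entails it, or contradicts it. One can ask that it remain irrelevant when the next $d$ inputs all entail it, or all contradict it. Lexicographic and restrained revision meet this demand for every $d$. We ask which of the intermediate cases can do so.

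For finite languages with at least three atoms, almost none can. The family shrinks at $d=2$, at $d=3$ and at $d=4$. At that point only the two extremes are left, up to the treatment of two worlds, and no further two-step dispositions are lost for larger $d$. On any sublanguage that omits two atoms, the agent is then exactly a lexicographic or a restrained reviser. So reductionism returns.

Three earlier pieces of work are close to ours.

* The idea of extending the Darwiche–Pearl postulates along sequences is due to Schwind, Konieczny & Pino Pérez (2023). They found that very few operators satisfy their extension among those defined as transitions between total preorders. We place no restriction on what a state is.
* Chandler & Booth (2019) characterised natural, restrained and lexicographic revision by the Darwiche–Pearl postulates, neutrality and two independence conditions. One of those conditions compares different priors and already entails reductionism. We keep only the other one, which every POI operator satisfies, and we do not assume neutrality.
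* Booth & Meyer (2011), who introduced the intervals, considered preserving the interval relations among the models of the input and among its countermodels. Their revision need not accept its input. Our limits arise because such preservation conflicts with moving the best models of the input to the front.

The paper runs as follows. 'Preliminaries' recalls the POI framework. 'Two principles for longer sequences' states the extended postulates and their semantic consequences. 'The return of reductionism' gives the structure theorems, and 'Counting the survivors' the exact hierarchy. 'Some weakenings that avoid the collapse' shows which assumptions are responsible. We finish with 'Conclusions and further work'. Most proofs are in the appendix.

## 2 Preliminaries

We use a propositional language with finitely many atoms. Its set of worlds is $W$, and **we assume throughout that $n=|W|\ge8$**. Except in Corollary 1, it will not matter that $n$ is a power of two.

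A belief state $\Psi$ has a belief set $[\Psi]$. A revision operator maps a state $\Psi$ and a consistent sentence $A$ to a state $\Psi*A$. Repeated revisions associate to the left. We write sentences as sets of worlds, and a nonempty set used as an input stands for a fixed sentence with those models. We abbreviate $\Psi*\{w\}$ to $\Psi*w$. The *sides* of $A$ are $A$ and $W\setminus A$.

All operators satisfy the AGM postulates (Alchourrón, Gärdenfors & Makinson 1985) in the form given by Darwiche & Pearl. Thus each state has a total preorder (TPO) $\preceq_\Psi$ on $W$, whose minimal worlds are the models of $[\Psi]$, and
$$\min(\preceq_{\Psi*A},W)=\min(\preceq_\Psi,A).$$
We write $\min A$ for this set when the state is clear. Lower worlds are more plausible. Equivalent inputs are assumed to give the same posterior TPO. We also assume the Darwiche–Pearl postulates:

* (C1) $\preceq_{\Psi*A}$ and $\preceq_\Psi$ agree on $A$.
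* (C2) $\preceq_{\Psi*A}$ and $\preceq_\Psi$ agree on $W\setminus A$.
* (C3) If $x\in A$, $y\notin A$ and $x\prec_\Psi y$, then $x\prec_{\Psi*A}y$.
* (C4) If $x\in A$, $y\notin A$ and $x\preceq_\Psi y$, then $x\preceq_{\Psi*A}y$.

In particular, revision by a single world moves it to the front and leaves the order of the others unchanged. An operator is *admissible* if it also satisfies the following (Booth & Meyer 2006; Jin & Thielscher 2007):

* (P) If $x\in A$, $y\notin A$ and $x\preceq_\Psi y$, then $x\prec_{\Psi*A}y$.

*Lexicographic* revision puts all of $A$ below all of $W\setminus A$. *Restrained* revision moves $\min A$ to the front, keeps all strict comparisons among the other worlds, and breaks their ties in favour of $A$. *Natural* revision only moves $\min A$ to the front.

The *two-step disposition* of $\Psi$ is the map $A\mapsto{\preceq_{\Psi*A}}$. It carries the same information as the belief sets $[\Psi*A*B]$.

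**Definition 1** (Booth & Meyer 2011; Booth & Chandler 2018). A *POI assignment* faithful to $\preceq$ is a TPO $\le$ on the symbols $x^+,x^-$, for $x\in W$, such that $x^+<x^-$ and
$$x^+\le y^+\iff x^-\le y^-\iff x\preceq y.$$
An operator is a *POI operator* if each state $\Psi$ has an assignment faithful to $\preceq_\Psi$ that yields every $\preceq_{\Psi*A}$ as follows. The worlds of $\min A$ come first. The remaining worlds are compared by $\le$, using $x^+$ for $x\in A$ and $x^-$ for $x\notin A$.

Booth & Chandler (2018, Propositions 1, 2 and 6) show that POI operators are admissible, include the lexicographic and restrained operators, and satisfy:

* (β1) If $x\notin\min C$, $x\in A$, $y\notin A$ and $y\preceq_{\Psi*A}x$, then $y\preceq_{\Psi*C}x$.
* (β2) If $x\notin\min C$, $x\in A$, $y\notin A$ and $y\prec_{\Psi*A}x$, then $y\prec_{\Psi*C}x$.

We call any operator that satisfies these two principles and our standing assumptions a *β-operator*. It need not satisfy (P) or have an interval representation. Our structure theorems hold for this larger class.

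## 3 Two principles for longer sequences

For $d\ge1$, consider the following postulates, in which $1\le m\le d$:

* (C1$_d$) If $B_1,\dots,B_m\subseteq A$, then $[\Psi*A*B_1*\cdots*B_m]=[\Psi*B_1*\cdots*B_m]$.
* (C2$_d$) If $B_1,\dots,B_m\subseteq W\setminus A$, then $[\Psi*A*B_1*\cdots*B_m]=[\Psi*B_1*\cdots*B_m]$.

We write (DP$_d$) for their conjunction. The case $d=1$ is just (C1) and (C2), and the usual motivation carries over. Suppose I hear that a parcel was sent by air, and then receive several messages, each naming some flights and saying that it is on one of them. Every later message repeats the first, so it should not matter whether I received the first.

Lexicographic, restrained and natural revision satisfy (DP$_d$) for all $d$. Under each of these rules, if $B\subseteq S$, then the posterior order on $S$ depends only on $B$ and the prior order on $S$.

To study other operators, we record how firmly one world is preferred to another.

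**Definition 2.** Let $*$ be a β-operator and let $y\prec_\Psi x$. A *witness* for $(y,x)$ is a world $a\ne y$ with $a\prec_\Psi x$. If there is one, choose an input $A$ with $x\in A\setminus\min A$ and $y\notin A$, for instance $\{a,x\}$. The *gap* of the pair is
$$g_\Psi(y,x)=\begin{cases}-1&\text{if }x\prec_{\Psi*A}y,\\ \phantom{-}0&\text{if }x\sim_{\Psi*A}y,\\ \phantom{-}1&\text{if }y\prec_{\Psi*A}x.\end{cases}$$

By (β1) and (β2), the choice of $A$ does not matter. For a POI operator, the three values correspond to $x^+<y^-$, to a tie between $x^+$ and $y^-$, and to $y^-<x^+$. Two POI states with the same TPO have the same two-step disposition exactly when their gaps agree on all pairs that have witnesses.

**Proposition 1.** (a) If a β-operator satisfies (DP$_2$), then $g_{\Psi*A}(y,x)=g_\Psi(y,x)$ whenever $y$, $x$ and a witness for $(y,x)$ lie on the same side of $A$. (b) A POI operator with this property satisfies (DP$_2$).

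With one more input, we can supply a missing witness by moving a third world to the front.

**Proposition 2.** Let $*$ be a β-operator satisfying (DP$_3$). For $y\prec_\Psi x$, the value $g_{\Psi*z}(y,x)$ is the same for all $z\notin\{x,y\}$, and it equals $g_\Psi(y,x)$ when the latter is defined. Use it to extend $g_\Psi$ to all pairs $y\prec_\Psi x$. Then the following hold, where $S$ is a side of $A$ with $|S|\ge3$.

* (Mon) If $y'\preceq_\Psi y\prec_\Psi x\preceq_\Psi x'$ and $g_\Psi(y,x)\ge0$, then $g_\Psi(y',x')\ge g_\Psi(y,x)$. If in addition $y'\prec_\Psi y$ or $x\prec_\Psi x'$, then $g_\Psi(y',x')=1$.
* (Inv) If $x,y\in S$ and $y\prec_\Psi x$, then $g_{\Psi*A}(y,x)=g_\Psi(y,x)$.
* (Tr) If $B\subseteq S$, $x,y\in S$ and $y\prec_{\Psi*B}x$, then $g_{\Psi*A*B}(y,x)=g_{\Psi*B}(y,x)$, provided that either $S$ contains a witness for $(y,x)$ in $\Psi*B$, or (DP$_4$) holds.

## 4 The return of reductionism

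### 4.1 Three later inputs

Assume (DP$_3$), so that every strictly ordered pair has a gap.

**Definition 3.** A world $x$ is *remote* in $\Psi$ if $g_\Psi(p,x)\ge0$ for some $p\prec_\Psi x$. The other worlds form the *core*. A pair $(y,x)$ is the *last pair* if $w\prec_\Psi y\prec_\Psi x$ for all $w\notin\{x,y\}$.

By (Mon), the core is an initial segment of the TPO, and it contains the minimal worlds. Also by (Mon), if $x$ is remote, then $g_\Psi(p,x)\ge0$ for every minimal $p$.

A general POI assignment allows a world to overtake some of the worlds below it while failing to overtake others. Our first theorem almost entirely rules this out.

**Theorem 1.** Let $*$ be a β-operator satisfying (DP$_3$), and let $y\prec_\Psi x$. If $x$ is in the core, then $g_\Psi(y,x)=-1$. If $x$ is remote, then $g_\Psi(y,x)=1$, except possibly when $(y,x)$ is the last pair and $y$ is also remote.

We call the gap of a last pair of remote worlds the *exceptional gap*. A POI state thus revises lexicographically on its core and in the restrained manner elsewhere, apart from this one gap.

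### 4.2 Four later inputs

Say that a state is of *type L* if it has at most two remote worlds. Say that it is of *type R* if all its non-minimal worlds are remote. A state with many ties can be of both types.

**Theorem 2.** Let $*$ be a β-operator satisfying (DP$_4$), and let $\Psi$ be any state. Either $\Psi$ and all states obtained from it by sequences of revisions are of type L, or they are all of type R.

For POI operators, type L means lexicographic revision outside a set of at most two least plausible worlds. Type R means restrained revision, except possibly for the comparison within the last pair. Without (P), type R also covers natural revision.

Longer sequences do not remove these exceptions.

**Proposition 3.** There is a POI operator satisfying (DP$_d$) for all $d$ with the following property. Take any TPO, and let $K$ be either its set of minimal worlds or an initial segment that omits at most two worlds. Then some state has this TPO and core $K$. Its exceptional gap, if there is one, can be given any of the three values.

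The exceptions do disappear when the language is made slightly coarser.

**Corollary 1.** Let $*$ be a POI operator satisfying (DP$_4$), and let $\mathcal L'$ be a sublanguage that omits at least two atoms. For each state $\Psi$, one of the two rules, lexicographic or restrained, has the following property. After any sequence of inputs from $\mathcal L'$, the agent's beliefs in $\mathcal L'$ are those obtained by applying that rule at every step, starting from $\preceq_\Psi$.

Omitting one atom is not enough. In Proposition 3, take a linear order whose last two worlds differ only on that atom, and let $K$ contain all the other worlds. The sublanguage then displays both a gap of $-1$ and a gap of $1$.

## 5 Counting the survivors

Fix a linear order on $W$. Let $N_d(n)$ be the number of two-step dispositions of states with this order, taken over all POI operators that satisfy (DP$_d$).

**Theorem 3.** For $n\ge8$:

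| $d$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $N_d(n)$ | $\Theta\big((3+2\sqrt2)^n\,n^{-3/2}\big)$ | $\Theta(2^n)$ | $2n-2$ | $8$ |

Three of the eight final dispositions are of type R, one for each value of the exceptional gap. The other five are of type L: one with no remote world, one with a single remote world, and three with two remote worlds. Since $2n-2>8$, the assumption (DP$_4$) in Theorem 2 cannot be weakened to (DP$_3$).

## 6 Some weakenings that avoid the collapse

Neither of the two extended postulates does any damage alone.

**Proposition 4.** Every POI assignment belongs to a state of (a) some POI operator satisfying (C1$_d$) for all $d$, and of (b) some POI operator satisfying (C2$_d$) for all $d$.

Nor do the two together cause a collapse without Booth & Chandler's principles. Those authors split the conjunction of (β1) and (β2) into four parts (2018, Proposition 4):

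* (γ1) If $x\in A$, $y\notin A$ and $y\preceq_{\Psi*A}x$, then $y\preceq_{\Psi*(A\cup C)}x$.
* (γ3) If $x\notin\min C$, $x\in A\cup C$, $y\notin A\cup C$ and $y\preceq_{\Psi*(A\cup C)}x$, then $y\preceq_{\Psi*C}x$.

The principles (γ2) and (γ4) are the respective versions with $\prec$ in place of $\preceq$. The pair (γ1), (γ2) amounts to their iterated forms of Disjunctive Inclusion and Superexpansion.

**Proposition 5.** For each of the pairs (γ1), (γ2) and (γ3), (γ4), some admissible operator satisfies that pair and (DP$_d$) for all $d$, and has at least $2^{\binom{n-1}{\lfloor n/2\rfloor}}$ two-step dispositions over any given linear order.

**Proof:** Let a state be a TPO together with a family $\mathcal F$ of sets of worlds, which revision never changes. Revise lexicographically by members of $\mathcal F$, and in the restrained manner by other inputs. This operator is admissible. It satisfies every (DP$_d$), because the order on $S$ after an input $B\subseteq S$ depends only on $B$, $\mathcal F$ and the prior order on $S$.

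For the first pair, allow only families closed under subsets. The antecedent of (γ1) or (γ2) implies $A\notin\mathcal F$, and hence $A\cup C\notin\mathcal F$. Both revisions are then restrained, and restrained revision satisfies these principles. For the second pair, allow only families closed under supersets. The antecedent now implies $A\cup C\notin\mathcal F$, and hence $C\notin\mathcal F$, with the same result.

The sets of size $\lfloor n/2\rfloor+1$ that contain the greatest world form an antichain. So a family of either kind can contain any selection of them and exclude the rest. On each of these sets, the two rules give different posterior orders. ∎

## 7 Conclusions and further work

POI assignments offer many ways of responding to two inputs. Once the first two Darwiche–Pearl postulates are extended to four later inputs, the lexicographic and restrained responses are essentially the only ones left, in any finite language with at least three atoms. This holds however the posterior intervals are chosen and whatever else a state records. An account of posterior intervals that keeps the variety of the POI family must therefore violate (C1$_4$) or (C2$_4$). Proposition 4 shows that giving up either one is enough.

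Some questions remain. We have determined $N_2(n)$ only up to a constant factor. Theorem 1 applies to all TPOs, but we have established exactly which of its patterns occur under (DP$_3$) only for linear orders. Finally, Proposition 5 leaves room for a non-reductionist theory based on iterated Superexpansion, iterated Disjunctive Inclusion and all the (DP$_d$). A representation theorem for that class would be of interest.

## Appendix

We omit the subscripts on $\preceq$ and $g$ when the state is clear, and we use (C1) and (C2) without comment.

### Proof of Proposition 1

**(a)** Let $a$ be the witness. It is also a witness in $\Psi*A$. For $\Phi\in\{\Psi,\Psi*A\}$, the gap $g_\Phi(y,x)$ is determined by $[\Phi*\{a,x\}*\{x,y\}]$. By (DP$_2$), these two belief sets are equal.

**(b)** Let $S$ be a side of $A$ and let $B\subseteq S$. It suffices to show that $\Psi*B$ and $\Psi*A*B$ order $S$ alike. The states $\Psi$ and $\Psi*A$ order $S$ alike. So AGM, (C1), (C2) and (P) settle all comparisons in the same way, except possibly those between $x\in B\setminus\min B$ and $y\in S\setminus B$ with $y\prec x$. Such a pair has a witness in $\min B\subseteq S$, so its gap is the same in $\Psi$ and $\Psi*A$. ∎

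### Proof of Proposition 2

In $\Psi*z$, the world $z$ is a witness for $(y,x)$. So $g_{\Psi*z}(y,x)$ is determined by
$$[\Psi*z*\{z,x\}*\{x,y\}].\tag{1}$$
For distinct $z,z'\notin\{x,y\}$ we have
$$g_{\Psi*z}(y,x)=g_{\Psi*z*z'}(y,x)=g_{\Psi*z'}(y,x).$$
The first equality is Proposition 1(a), with witness $z$. The second follows from (C2$_3$), since the inputs $\{z'\}$, $\{z',x\}$ and $\{x,y\}$ all exclude $z$. If $(y,x)$ already has a witness $a$ in $\Psi$, choose $z\ne a$. Proposition 1(a) then gives $g_{\Psi*z}(y,x)=g_\Psi(y,x)$.

**Regarding (Mon):** Choose $z\notin\{y',y,x,x'\}$. Both gaps can be read from the state $\Psi*z*\{z,x,x'\}$. In that state $y'\preceq y\preceq x\preceq x'$. The middle comparison is strict if $g_\Psi(y,x)=1$, and each outer comparison is strict if it was strict in $\Psi$. Transitivity gives the claim.

**Regarding (Inv):** Choose $z\in S\setminus\{x,y\}$. The three inputs in (1) are subsets of $S$, so (DP$_3$) applies.

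**Regarding (Tr):** By (DP$_2$), the states $\Psi*B$ and $\Psi*A*B$ order $S$ alike. If $a\in S$ is a witness, apply (DP$_3$) to the inputs $B,\{a,x\},\{x,y\}$. If (DP$_4$) holds, choose $z\in S\setminus\{x,y\}$ and apply it to $B,\{z\},\{z,x\},\{x,y\}$. ∎

### Proof of Theorem 1

In Lemmas 1–4, $*$ is a β-operator satisfying (DP$_3$). Since $n\ge8$, (Inv) applies to the complement of any input with at most three models.

**Lemma 1.** Let $u,v,x,y,z$ be distinct. Suppose that in $\Psi$ we have $y\prec x$, $g(y,x)\le0$ and $y\preceq z$. If $u\prec v\prec x$ and $g(v,x)\ge0$, then $g(u,v)=-1$.

**Proof:** Revise by $A=\{x,y,z\}$. We have $y\in\min A$ and $x\notin\min A$. Since $g_\Psi(v,x)\ge0$, the posterior order has $y\prec u\prec v\preceq x$. By (Inv), the gaps $g(u,v)$ and $g(y,x)$ are unchanged. If $g(u,v)\ge0$, then (Mon) gives $g(y,x)=1$, a contradiction. ∎

**Lemma 2.** If $x$ is remote in $\Psi$, $y\prec x$ and $g(y,x)\le0$, then $(y,x)$ is the last pair.

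**Proof:** Suppose not, and choose $z\notin\{x,y\}$ with $y\preceq z$. Put $A=\{x,y,z\}$ and $Q=W\setminus A$. In three steps we construct a state that violates Lemma 1. Every input that we use has $x$ and $y$ together on a side of size at least three. So, by (Inv), $y\prec x$ and $g(y,x)\le0$ hold throughout.

**(i) Making all gaps within $Q$ equal to $-1$.** Choose $p\prec x$ with $g(p,x)\ge0$, and choose $w\in Q\setminus\{p\}$. Revise by the members of $Q$ one at a time, beginning with $w$, and call the result $\Psi_1$.

After the first revision, $w\prec p\prec x$, so $g(w,x)=1$ by (Inv) and (Mon). The later revisions preserve this gap and place the rest of $Q$ below $w$. In $\Psi_1$, therefore, $Q$ is linearly ordered and lies below $A$, and $g(q,x)=1$ for all $q\in Q$. We still have $y\preceq z$. By Lemma 1, all gaps within $Q$ are $-1$. Fix $q_1\prec q_2\prec q_3\prec q_4$ in $Q$.

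**(ii) Making $Q$ remote.** In $\Psi_1*z$ we have $z\prec q_1\prec x$ and $g(q_1,x)=1$. Hence $g(z,x)=1$, and this pair has the witness $y\in A$. By (Tr), $g(z,x)=1$ also holds in
$$\Psi_2=\Psi_1*A*z.$$
Revising $\Psi_1$ by $A$ puts $y$ below $Q$ and leaves $x$ above $Q$. So in $\Psi_2$ we have $z\prec y\prec q\prec x$ for all $q\in Q$. Since $g(y,x)\le0$, (Mon) forces $g(q,x)=-1$ for all $q\in Q$.

It follows that in $\Psi_3=\Psi_2*A$ we have
$$z\prec y\prec x\prec q_1\prec q_2\prec q_3\prec q_4.$$
By (Inv), $g(z,x)=1$ in $\Psi_3$, and all gaps within $Q$ are still $-1$. By (Mon), $g(z,q_1)=1$.

**(iii) The contradiction.** Put $D=\{q_1,q_2,q_3\}$ and $B=\{q_2,q_3\}$. In $\Psi_3*B$ we have $q_2\prec z\prec q_1$ and $g(z,q_1)=1$, so $g(q_2,q_1)=1$. In that state we also have $q_3\prec q_1$, because $g_{\Psi_3}(q_1,q_3)=-1$. So $q_3\in D$ is a witness for $(q_2,q_1)$. By (Tr), $g(q_2,q_1)=1$ in
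$$\Psi_4=\Psi_3*D*B.$$
Revision by $D$ moves $q_1$ to the front, and neither $D$ nor $B$ contains any of $z,y,x,q_4$. Hence in $\Psi_4$
$$q_2\prec q_1\prec z\prec y\prec x\prec q_4.$$
Now $g(z,x)=1$ by (Inv), and $g(q_2,z)=1$ by (Mon). This contradicts Lemma 1, applied with $q_2,z,q_4$ in the roles of $u,v,z$. ∎

**Lemma 3.** If $(y,x)$ is the last pair of $\Psi$, $x$ is remote and $g(y,x)\le0$, then $y$ is remote.

**Proof:** Suppose that $y$ is in the core. Choose distinct $a,b,c\notin\{x,y\}$. Then $g(c,y)=-1$, and $g(a,x)=1$ by Lemma 2. Also by Lemma 2, $g(c,x)=1$.

Revise by $\{a,b,x\}$. The posterior order has $c\prec x\preceq y$. By (Inv), we still have $g(a,x)=1$ and $g(c,y)=-1$. So $x$ is remote in the posterior state, and hence so is $y$. But $(c,y)$ is not the last pair, which contradicts Lemma 2. ∎

The first claim of Theorem 1 holds by the definition of the core. The second follows from Lemmas 2 and 3. ∎

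### Proof of Theorem 2

**Lemma 4.** Suppose that $\Psi$ has a non-minimal core world, and distinct remote worlds $a,b,c$ with $a\preceq b$ and $a\preceq c$. Then (DP$_4$) fails, and $b\not\sim c$.

**Proof:** Suppose that (DP$_4$) holds or that $b\sim c$. Put $A=\{a,b,c\}$. Let $B=\{c\}$ if (DP$_4$) holds, and $B=\{b,c\}$ otherwise. Let $p$ be a minimal world and $x$ a non-minimal core world. Then $p,x\notin A$, $g(p,x)=-1$ and $g(p,a)\ge0$.

In $\Psi*B$, all of $B$ lies below $p$, and $p\prec a$. By (Inv) and (Mon), $g(c,a)=1$ there. If $B=\{b,c\}$, then $b\in A$ is a witness for this pair. So in either case (Tr) gives $g(c,a)=1$ in $\Phi=\Psi*A*B$.

Since $a\in\min(\preceq_\Psi,A)$ and $a\notin B$, we have $a\prec p\prec x$ in $\Phi$. So $x$ is remote in $\Phi$. By (Inv), $g_\Phi(p,x)=-1$. Every world outside $A$ is still weakly above $p$, so $(p,x)$ is not the last pair of $\Phi$. This contradicts Lemma 2. ∎

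Now assume (DP$_4$). By Lemma 4, every state is of type L or of type R. To show that one type persists, we make two observations about an arbitrary state $\Phi$.

* **(O1)** If $\Phi$ is not of type L, choose three remote worlds and a minimal world. For any $w$ other than these four, $\Phi*w$ is not of type L, by (Inv).
* **(O2)** If $\Phi$ is not of type R, choose a minimal world $p$ and a non-minimal core world $x$. For any $w\notin\{p,x\}$, the pair $(p,x)$ has gap $-1$ in $\Phi*w$ and is not the last pair there. By Lemma 2, $x$ is still in the core. So $\Phi*w$ is not of type R.

A state $\Psi*w$ has only one minimal world, so it has exactly one type. Call this type $\tau(\Psi,w)$. By Theorem 1, the gaps $g_{\Psi*w}(w,x)$ for $x\ne w$ are all $1$ if the type is R. All but at most two of them are $-1$ if the type is L. So any three of these gaps determine the type. By (Tr),
$$\tau(\Psi*A,w)=\tau(\Psi,w)\quad\text{if $w$ lies on a side of $A$ with at least four worlds.}\tag{2}$$

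For $w'\ne w$, we claim that
$$\tau(\Psi,w')=\tau(\Psi*w,w')=\tau(\Psi,w).$$
The first equality is (2). The second follows from (O1) or (O2), applied to $\Phi=\Psi*w$. Indeed, the minimal world of $\Phi$ is $w$, and there are at least $n-3\ge5$ candidates for the other worlds to be chosen, so $w'$ can be avoided.

We may therefore write $\tau(\Psi)$. Every input has a side with at least four worlds, so (2) gives $\tau(\Psi*A)=\tau(\Psi)$ for all $A$. Finally, (O1) and (O2) show that every state $\Phi$ is of type $\tau(\Phi)$. ∎

### Proof of Proposition 3

**Block states.** A *block state* is a TPO together with a partition of $W$ into blocks, each strictly below the next. Empty blocks are allowed. Each block has a label in $\{-1,0,1\}$, and the label $0$ is allowed only for blocks of size at most two. The *block gap* of a pair $y\prec x$ is the label of their block if they share one, and is $1$ otherwise.

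Block gaps come from a POI assignment. List the endpoints block by block, as follows.

* For label $-1$, put all the plus symbols before all the minus symbols.
* For label $1$, go through the levels in order, putting the plus symbols of each level just before its minus symbols. Do the same for a block with no strictly ordered pair.
* For label $0$ and a block $y\prec x$, put $y^+$ first, then $y^-$ tied with $x^+$, and then $x^-$.

We compute posterior TPOs from this assignment. The set $\min A$ lies in a single block, and revision by $A$ keeps the worlds outside $\min A$ in the order of their blocks.

**The three-block operator.** Consider states with three blocks $F,M,T$, in that order, where $|T|\le2$. Their labels are $f\in\{-1,1\}$, $1$ and $e\in\{-1,0,1\}$ respectively. Revision by $A$ transfers $\min A$ to $F$, and leaves the labels and all other block memberships unchanged. This defines a POI operator.

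Write $\Psi|S$ for the restriction of the order and the labelled blocks to $S$. For $B\subseteq S$, both $(\Psi*B)|S$ and $[\Psi*B]$ are determined by $\Psi|S$ and $B$. Moreover, $\Psi*A$ and $\Psi$ have the same restriction to $W\setminus A$. So (C2$_d$) holds for every $d$. The instances of (C1$_d$) hold, for every $d$, in two cases.

* If $\min A\subseteq F$, then $(\Psi*A)|A=\Psi|A$.
* If $\min A\subseteq T$, then $|A|\le2$. The beliefs after inputs contained in $A$ then depend only on those inputs and the order on $A$, which revision by $A$ preserves.

The states with $M=\emptyset$ are closed under revision, and for them these two cases are exhaustive. So on these states the operator satisfies every (DP$_d$). Its extended gaps are the block gaps, since revision by a third world leaves the blocks of a pair unchanged.

If $K$ omits at most two worlds, take $F=K$, $f=-1$ and $T=W\setminus K$. If $K$ is the set of minimal worlds, take $f=1$, and let $T$ be the last pair if there is one and empty otherwise. In both cases the core is $K$, and the exceptional gap, if there is one, is $e$. ∎

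### Proof of Corollary 1

Group the worlds into cells according to the sentences of $\mathcal L'$ that they satisfy. Each cell has at least four worlds. Let $V$ contain one $\preceq_\Psi$-minimal member of each cell.

Inputs from $\mathcal L'$ are unions of cells, so they preserve the order within each cell. Thus each $v\in V$ remains minimal in its cell throughout the sequence. It follows that at each step $\min A\cap V=\min(A\cap V)$, and that the beliefs in $\mathcal L'$ are determined by the order on $V$.

Each $v\in V$ always has at least three other worlds weakly above it. So $v$ is not remote in a state of type L, and it never belongs to a last pair. By Theorems 1 and 2, either all gaps within $V$ are $-1$ at every step, or they are all $1$ at every step.

Together with (P), this shows that the order on $V$ evolves by the lexicographic rule in the first case and by the restrained rule in the second, with inputs $A\cap V$. The order on $V$ evolves in the same way when that rule is applied to all of $W$. ∎

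### Proof of Theorem 3

Write the order as $1\prec2\prec\dots\prec n$. The only strictly ordered pair without a witness is $(1,2)$. So we are counting the possible patterns of gaps on the other pairs.

**(a) The case $d\ge4$.** By Theorem 2, the core is $\{1,\dots,m\}$ with $m\in\{1,n-2,n-1,n\}$. By Theorem 1, these values allow $3$, $3$, $1$ and $1$ dispositions respectively. The eight dispositions are distinct, and all of them occur by Proposition 3.

**(b) The case $d=3$: upper bound.** By Theorem 1, the disposition is determined by the size $m$ of the core and, when $m\le n-2$, the exceptional gap $e$. The values $m=1$ and $m=2$ give the same dispositions. All other choices give distinct ones, since the gaps $g(1,x)$ for $x\ge3$ determine $m$.

We show that $e\ne0$ when $3\le m\le n-3$. Suppose that $e=0$, and revise by $\{3,n\}$. In the posterior state, $n-2\prec n-1\sim n$. By (Inv), $g(1,n-2)=1$ and $g(1,2)=-1$. So $n-2$, $n-1$ and $n$ are remote. The world $2$ is not minimal, and it is in the core by Lemma 2. This contradicts Lemma 4.

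Summing over $m=2$, $3\le m\le n-3$, $m=n-2$ and $m\geq n-1$ gives
$$N_3(n)\le3+2(n-5)+3+2=2n-2.$$

**(c) The case $d=3$: lower bound.** Eight of these dispositions occur by (a). For the others, use the three-block operator on states with a linear order, $f=-1$ and $e=\pm1$. These states are closed under revision, since no gap is $0$, and they include all the required dispositions.

It remains to check (C1$_3$) when $\min A=\{a\}\subseteq M$. In this case $A\cap F=\emptyset$. The restrictions $\Psi|A$ and $(\Psi*A)|A$ differ only in that $a$ belongs to $M$ in the first and to $F$ in the second. In both, every pair $(a,x)$ within $A$ has block gap $1$. So all block gaps within $A$ agree, and the two orders on $A$ agree after any input $B_1\subseteq A$.

Let $\min B_1=\{b\}$. If $b=a$, the two restrictions now coincide. Otherwise $b$ and $a$ are now the first two worlds of $A$, and the block gaps agree on every pair within $A$ except $(b,a)$. That pair has no witness in $A$. So the orders on $A$ still agree after a second input $B_2\subseteq A$. Hence the beliefs agree after one, two or three inputs contained in $A$.

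**(d) The case $d=2$: lower bound.** Consider block states in which every block has at most two worlds. Let revision by $A$ remove $\min A$ from its block and make it a new first block, with label $1$. This defines a POI operator.

We check the condition of Proposition 1(b). Let $y\prec x$ and a witness $a$ lie on one side of $A$. If $x$ and $y$ are in different blocks, they remain so. If they form a block, then $a$ lies in an earlier block. So $\min A$ does not meet $\{x,y\}$, whichever side the three worlds are on, and the block survives with its label. In both cases the gap is preserved, and so (DP$_2$) holds.

Now take $\{1\}$ as the first block. Divide $\{2,\dots,n\}$ into single worlds and adjacent pairs, and label each pair $-1$ or $0$. Different choices give different dispositions. The number $t_k$ of such divisions of $k$ worlds satisfies $t_0=t_1=1$ and $t_k=t_{k-1}+2t_{k-2}$. Hence $N_2(n)\ge t_{n-1}\ge2^{n-2}$.

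**(e) The case $d=2$: upper bound.** Take a POI operator satisfying (DP$_2$), and fix an assignment for each state. For all worlds $y,x$, let $\delta(y,x)$ be $-1$, $0$ or $1$ according as $x^+$ is below, tied with or above $y^-$.

The function $\delta$ is nonincreasing in $y$ and nondecreasing in $x$, and it is $-1$ when $x\preceq y$. It equals the gap on pairs with a witness. So, by Proposition 1(a), it is preserved whenever the pair and a witness lie on one side of the input.

**Lemma 5.** No state has six distinct worlds $(w,u,v;y,a,x)$ such that
$$w\prec v,\quad\delta(u,v)\ge0,\quad\delta(v,x)\ge0,\quad y\preceq a\prec x,\quad\delta(y,x)\le0.$$

**Proof:** Revise by $\{y,a,x\}$. The values $\delta(u,v)$ and $\delta(y,x)$ are preserved, with witnesses $w$ and $a$ respectively. The posterior order has $y\prec u$ and $v\preceq x$. So the posterior assignment has $y^-<u^-\le v^+\le x^+$, which contradicts $\delta(y,x)\le0$. ∎

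Return to a state with the order $1\prec\dots\prec n$. Let $\ell$ be the greatest $x\ge3$ with $\delta(x-2,x)\le0$, and put $\ell=0$ if there is none. We count the columns $\delta(\cdot,x)$ separately for $x\le\ell$ and for $x>\ell$.

*Columns with $x\le\ell$.* Put $c(x)=\sum_y(\delta(y,x)+1)$. Each column is nonincreasing and has at most one zero, so $c(x)$ determines it. The function $c$ is nondecreasing, with $c(1)=0$ and $c(x)\le2x$.

We claim that if $3\le x\le\ell-3$ and $c(x)>0$, then $c(\ell)-c(x)\le6$. Otherwise some $y\notin\{1,2,x\}$ has $\delta(y,x)<\delta(y,\ell)$, and hence $\delta(y,x)\le0\le\delta(y,\ell)$. Revise by $\{1,2,x\}$. The following are preserved:

* $\delta(1,x)\ge0$, which holds because $c(x)>0$, with witness $2$;
* $\delta(y,\ell)\ge0$, with a witness among $\ell-2$ and $\ell-1$;
* $\delta(\ell-2,\ell)\le0$, with witness $\ell-1$.

The posterior order has $x\preceq y$, so $\delta(x,\ell)\ge0$ there. Then $(2,1,x;\ell-2,\ell-1,\ell)$ contradicts Lemma 5. This proves the claim.

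So $c$ takes at most eleven values on $\{1,\dots,\ell\}$. These are $0$, $c(2)$, $c(\ell-2)$, $c(\ell-1)$ and the seven integers from $c(\ell)-6$ to $c(\ell)$. Specifying the values and their multiplicities gives at most $(2\ell+1)^{22}$ possibilities.

*Columns with $x>\ell$.* Here $\delta(y,x)=1$ for all $y\le x-2$. So the column is determined by the single entry $\delta(x-1,x)$.

We claim that for $\ell+7\le x<n$, the entries $\delta(x-1,x)$ and $\delta(x,x+1)$ cannot both be at most $0$. Suppose they are, and revise by $\{1,x,x+1\}$. Since $\delta(x-1,x+1)=1$, the posterior order has $x\preceq x-1\prec x+1$. The following are preserved:

* $\delta(x,x+1)\le0$, with witness $1$;
* $\delta(x-5,x-3)=1$, with witness $x-4$;
* $\delta(x-3,x-1)=1$, with witness $x-2$.

The last of these gives $\delta(x-3,x+1)=1$ in the posterior state. Then $(x-4,x-5,x-3;x,x-1,x+1)$ contradicts Lemma 5. This proves the claim.

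Let $a_k$ count the words of length $k$ over $\{-1,0,1\}$ in which no two consecutive letters are both at most $0$. Then $a_0=1$, $a_1=3$ and $a_k=a_{k-1}+2a_{k-2}$, so $a_k\le2^{k+1}$. Leaving the first six entries after $\ell$ unrestricted, we obtain
$$N_2(n)\le\sum_{\ell=0}^n(2\ell+1)^{22}\,3^6\,2^{n-\ell+1}=O(2^n).$$

**(f) The case $d=1$.** Every POI operator satisfies (DP$_1$), and every assignment occurs, for instance by Proposition 4.

Read an assignment over the linear order from left to right. Write an up-step for a lone plus symbol, a down-step for a lone minus symbol, and a horizontal step of length two for a tie. This gives a bijection with the paths of length $2n$ that start and end at height zero, never go below it, and have no horizontal step at height zero. Their number is the little Schröder number $s_n=\Theta((3+2\sqrt2)^n n^{-3/2})$ (see Flajolet & Sedgewick 2009).

A disposition determines the assignment except for the comparison of $1^-$ with $2^+$. Hence $s_n/3\le N_1(n)\le s_n$. ∎

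### Proof of Proposition 4

We first represent the given assignment by intervals of length one, in the manner of Scott & Suppes (1958). Choose real numbers $\iota(x^+)$ and $\iota(x^-)$ that are ordered as the symbols are. The map $\iota(x^+)\mapsto\iota(x^-)$ is well defined and strictly increasing. Extend it linearly between the given points, and with slope one outside them.

The result is an increasing bijection $\varphi$ of $\mathbb R$ for which $\varphi(t)-t$ has a positive lower bound. So the intervals $[\varphi^j(0),\varphi^{j+1}(0))$, for $j\in\mathbb Z$, partition $\mathbb R$. Let $h$ map $[0,\varphi(0))$ linearly onto $[0,1)$, and extend it by $h(\varphi(t))=h(t)+1$. Put $\kappa(x)=h(\iota(x^+))$. The assignment is then represented by placing $x^+$ at $\kappa(x)$ and $x^-$ at $\kappa(x)+1$.

**(a)** Let the states be all maps $\kappa:W\to\mathbb R$, read as assignments in this way. Given an input $A$, let $m$ be the least value of $\kappa$ on $A$. Call a world $y\notin A$ *low* if $\kappa(y)+1\le m$. Define the posterior state by
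$$\kappa'(y)=\begin{cases}\kappa(y)&\text{if }y\in A,\\ m+\varepsilon(y)&\text{if $y$ is low},\\ \kappa(y)+1&\text{otherwise.}\end{cases}$$
Here the numbers $\varepsilon(y)$ are positive and order the low worlds as $\kappa$ does. They are chosen so small that no number $\kappa(w)+j$, with $w\in W$ and $j\in\mathbb Z$, lies in $(m,m+\varepsilon(y)]$. In particular $\varepsilon(y)<1$. The order given by $\kappa'$ is the one required by Definition 1, so this is a POI operator.

Define the *pattern* of $\kappa$ on $S$ to be the family of signs of $\kappa(x)-\kappa(y)-j$, for $x,y\in S$ and $j\in\mathbb Z$. Revision by $A$ preserves the pattern on $A$. To obtain every (C1$_d$), it therefore suffices to show that, for $B\subseteq S$, the prior pattern on $S$ and the input $B$ determine the posterior pattern on $S$.

The prior pattern determines $\min B$. Fix $b\in\min B$. Comparison with $b$ determines which worlds of $S$ are low. There are now three cases for $x,y\in S$.

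* If neither is low, both values are shifted by known integers, so the new signs are among the old ones.
* If both are low, their order is unchanged and their new values differ by less than one. This determines all the signs.
* If only $y$ is low, then $\kappa'(x)-j>\kappa'(y)$ when $\kappa'(x)-j>\kappa(b)$, and $\kappa'(x)-j<\kappa'(y)$ otherwise. The prior pattern decides which of these applies.

**(b)** Let the states be pairs of maps $r:W\to\mathbb Z$ and $\kappa:W\to\mathbb R$. Place $x^+$ at $(r(x),\kappa(x))$ and $x^-$ at $(r(x),\kappa(x)+1)$, and order these pairs lexicographically. A constant $r$ gives any prescribed assignment.

To revise by $A$, subtract $1$ from $\kappa$ on $A$, and give the worlds of $\min A$ a common value of $r$ below all its current values. Leave everything else unchanged. The posterior order is the one required by Definition 1.

Call two states *$S$-equivalent* if their maps $\kappa$ agree on $S$ and their maps $r$ order $S$ alike. An input $B\subseteq S$ gives the same beliefs in $S$-equivalent states, and it preserves their equivalence. Since $\Psi*A$ and $\Psi$ are $(W\setminus A)$-equivalent, (C2$_d$) holds for all $d$. ∎
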